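\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
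\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Uad}{\mathscr{U}_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Time Optimal Control of the 2D Tidal Dynamics System]{Extreme Water Levels and Time Optimal Control for the Two Dimensional Tidal Dynamics System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, time optimal control, reachable set, quadratic friction, large solutions}
\subjclass[2020]{49J20, 93B03, 35Q35, 35K92, 35B44}

\begin{abstract}
We study the viscous tidal dynamics system with quadratic bottom friction in a smooth bounded planar basin of positive $C^1$ depth. The control is a force of unrestricted size, supported in the closure of a nonempty open set $\omega$ which is not dense. In the limit of large friction, on the corresponding slow time scale and starting at rest, we determine the highest and the lowest water levels that can be produced away from $\omega$. They are the largest and the smallest solutions of a singular diffusion equation. Each is approached by one explicit sequence of controls, locally in $L^2$ and uniformly on bounded time intervals. For fixed friction and bounded forcing, we prove that the least time needed to raise a mean $\int\psi\xi$ of the level $\xi$, taken away from $\omega$, to the height $L$ is asymptotic to $(L/\int\psi\Phi)^{1/2}$ as $L\to\infty$. Here $\Phi$ is the unique solution of a $3/2$-Laplace problem which blows up at $\omega$. It is comparable to $\dist(\cdot,\omega)^{-3}$, with constants independent of $\omega$. Under the same assumptions, the states reachable from a given initial state in arbitrary time form a nowhere dense set. Thus approximate controllability fails even when the final time is free.
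\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The optimal control theory of fluid flows mostly deals with cost functionals that penalize the control, and it describes their minimizers through an adjoint system. Such a description does not tell how much the control is able to accomplish. For a tidal basin this is the question of practical interest. One wants to know how low the water can be held during a storm surge, and how fast a reservoir can be filled, by acting near the mouth of the basin (see \cite{BN,Mos}). In this article we give asymptotically exact answers to both questions for the tidal model of Marchuk and Kagan \cite{MK}. No bound is placed on the control. The limits that we find are imposed by the bottom friction.

We first describe the model, in the form used in \cite{Mo}. Let $\Omega\subset\R^2$ be a bounded connected open set with smooth boundary. The velocity $\bu$ and the water level $\xi$ satisfy
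\begin{equation}\label{tide}
\left\{
\begin{aligned}
\partial_t\bu+\A\bu+\gamma|\bu+\bw^0|(\bu+\bw^0)+\nabla\xi&=\bff+\U&&\text{in }\Omega\times(0,T),\\
\partial_t\xi+\dv(h\bu)&=0&&\text{in }\Omega\times(0,T),\\
\bu&=\mathbf 0&&\text{on }\partial\Omega\times(0,T),\\
(\bu(0),\xi(0))&=(\bu_0,\xi_0)&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\A\bu=-\alpha\Delta\bu+\beta\,\mathbf k\times\bu$ and $\mathbf k\times\bu=(-u_2,u_1)$, with viscosity $\alpha>0$ and Coriolis parameter $\beta\in\R$. The depth $h\in C^1(\overline\Omega)$ is strictly positive, $r>0$ is the friction factor, and $\gamma=r/h$. The given fields $\bw^0$ and $\bff$ account for a prescribed boundary flow and for the external forces. We fix a nonempty open set $\omega\subset\Omega$, with no regularity assumed, and put
\[
D=\Omega\setminus\overline\omega,\qquad d(x)=\dist(x,\omega).
\]
We assume throughout that $D\neq\emptyset$. The control $\U$ is supported in $\overline\omega$. The results also cover control of the velocity at an open mouth (Remark \ref{gate}).

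Global weak solutions of \eqref{tide} are constructed in \cite{MK,MMS}. For controls acting on all of $\Omega$, Mohan \cite{Mo} studies the existence of minimizers of quadratic costs, first order optimality conditions, uniqueness for short times and a data assimilation problem. Dynamic programming is treated in \cite{Mo2} and stochastic control in \cite{AMM}. Mosetti \cite{Mos} optimizes the sea level by gate operations in a simplified model of a basin. For $r=\beta=0$ and constant depth, \eqref{tide} is a compressible Navier--Stokes system linearized at rest. That system is not null controllable by a localized force \cite{CRR,Ma}, but in one dimension it is approximately controllable \cite{CRR}. We know of no earlier result on the reachable set or on the minimal time for the nonlinear system \eqref{tide} with a localized control.

Our results are the following, where $a=h^{3/2}r^{-1/2}$.

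\smallskip
\noindent(a) \emph{Extreme levels} (Theorem \ref{main}). Replace $r$ by $r/\eps^2$ in \eqref{tide} and use the slow time $s=\eps t\in[0,S]$. Let $\bw^0=\mathbf 0$, and let the water start at rest from a level $\eta_0\in L^2(\Omega)$ under a square integrable force $\bF(x,s)$. The equation
\begin{equation}\label{introlim}
\partial_s\eta=\dv\big(a|\nabla\eta-\bF|^{-1/2}(\nabla\eta-\bF)\big)\ \text{ in }D,\qquad\eta(0)=\eta_0,
\end{equation}
with no flux through the coast and no condition at $\overline\omega$, has a largest solution $\eta^+$ and a smallest solution $\eta^-$. As $\eps\to0$, every controlled level lies between $\eta^-$ and $\eta^+$, up to an error which tends to zero in $L^2$ away from $\overline\omega$, uniformly in $s$ and in the control. Both bounds are sharp. A single explicit sequence of controls approaches $\eta^+$ at all places and times at once, and its negative approaches $\eta^-$.

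\smallskip
\noindent(b) \emph{Minimal time} (Theorem \ref{time}). Keep $r$ fixed, and let $\bw^0$ and $\bff$ be bounded in time as in \eqref{data}. Let $\psi\in L^2(\Omega)$ be nonnegative, of integral one and supported away from $\overline\omega$. The least time in which $\int\psi\xi$ can be raised to $L$ satisfies
\[
T_*(L)\sim\Big(L\Big/\int_D\psi\Phi\Big)^{1/2}\qquad\text{as }L\to\infty,
\]
where $\Phi$ is the unique solution of
\begin{equation}\label{introphi}
\dv\big(a|\nabla\Phi|^{-1/2}\nabla\Phi\big)=2\Phi\ \text{ in }D,\qquad\Phi\to+\infty\ \text{ as }d\to0,
\end{equation}
with no flux through the coast. Moreover $cd^{-3}\le\Phi\le Cd^{-3}$, with constants independent of $\omega$. So the distance to the control region determines the asymptotic constant up to a bounded factor, however small that region is.

\smallskip
\noindent(c) \emph{Lack of controllability} (Theorem \ref{reach}). Under \eqref{data}, the controlled trajectories on a bounded time interval form a relatively compact set away from $\overline\omega$. The union of the reachable sets over all times is nowhere dense among the states of the given mass.

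\smallskip
The closest earlier results concern scalar parabolic equations. Superlinear absorption and fast diffusion give bounds independent of the control and so obstruct approximate controllability; see Henry \cite{He}, D\'iaz \cite{Di}, and D\'iaz and Ramos \cite{DR}. The system \eqref{tide} has no maximum principle, and its friction acts on the velocity alone. Furthermore, (b) shows that arbitrarily high levels can be reached, so a bound on the size of the state cannot give (c) for free time. We prove instead that the level at one instant controls a Sobolev norm of the velocity at that instant.

Several tools are taken from the literature. Estimates with powers of a cutoff function are used as in Brezis \cite{Br}. The diffusive nature of strongly frictional tides was pointed out by LeBlond \cite{LB}, and related singular limits are justified by compensated compactness in \cite{MMSe,DM}. Our limit has to be uniform over all controls. Solutions of $p$-Laplace equations that blow up on the boundary of a smooth domain, including those of the form $s^2\Phi$, are studied in \cite{DL,BIV,MP}, and radiation from point singularities in fast diffusion is studied in \cite{CV}. We need an arbitrary open set $\omega$, a reflecting coast, variable depth and a rough force, so we prove the required facts directly. The distance function adapted to the coast follows a device of Lions and Sznitman \cite{LS}. The uniqueness proof for $\Phi$ uses an integral variant of an argument of Safonov (see \cite{DKS}).

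Section \ref{sec2} contains the functional setting, the local energy estimate and the convergence to \eqref{introlim}. Section \ref{sec3} formulates the control problems. There we prove (c), construct $\Phi$, and then prove (a) and (b).

\section{Mathematical Formulation}\label{sec2}

In this section we introduce solutions on which nothing is imposed in the control region, and we estimate them. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Functional setting}
We write $\LL^p$, $\HH^1_0$, $\HH^{-1}$ for the usual spaces of vector fields on $\Omega$, and $V=W^{1,3/2}(\Omega)$. In two dimensions $V\subset L^2(\Omega)\subset V'$. The outward normal to $\partial\Omega$ is $\bn$, and $z_+=\max\{z,0\}$.

Let $\Sigma\subset\overline\Omega$ be closed, possibly empty. A \emph{cutoff} is a nonnegative Lipschitz function $\theta$ on $\overline\Omega$ which vanishes near $\Sigma$. Products with cutoffs are extended by zero to $\Omega$. A bound or a convergence holds \emph{locally} if it holds on each compact set $K\subset\overline\Omega\setminus\Sigma$. Such a set may touch the coast $\partial\Omega$. Space integrals without an indicated domain are over $\Omega\setminus\Sigma$.

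We use the standard chain rule in this setting, which follows by mollification in time (cf. \cite{Li}). Suppose that $\theta z\in L^{3/2}(0,S;V)$ and $\partial_s(\theta z)\in L^3(0,S;V')$ for all cutoffs. Then $\theta z\in C([0,S];L^2)$ and
\begin{equation}\label{chain}
\frac{\dd}{\dd s}\int\theta z_+^2=2\langle\partial_sz,\theta z_+\rangle,\qquad
\frac{\dd}{\dd s}\int\theta z^2=2\langle\partial_sz,\theta z\rangle .
\end{equation}

\subsection{Nonlinear operators}
For $p\in\R^2$ let $\bb(p)=|p|p$. Its inverse is $\bq(p)=|p|^{-1/2}p$, with $\bq(0)=0$. We have
\begin{equation}\label{mono}
|\bb(p)-\bb(p')|\le(|p|+|p'|)|p-p'|,\qquad(\bb(p)-\bb(p'))\cdot(p-p')\ge\tfrac12|p-p'|^3.
\end{equation}
The second inequality holds because its left side equals $\frac12(|p|+|p'|)\big(|p-p'|^2+(|p|-|p'|)^2\big)$. With $a=h\gamma^{-1/2}=h^{3/2}r^{-1/2}$, we define
\[
\cL_{\bF}\eta=\dv\big(a\,\bq(\nabla\eta-\bF)\big),\qquad\cL=\cL_{\mathbf 0}.
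\]
Note that $\cL(\lambda\eta)=\sqrt\lambda\,\cL\eta$ for constants $\lambda\ge0$.

\begin{lemma}\label{weight}
Let $\eta_1,\eta_2$ be locally in $V$ and let $\bF_1,\bF_2\in\LL^{3/2}$. Put $\bj_i=\bq(\nabla\eta_i-\bF_i)$ and $z=(\eta_1-\eta_2)_+$. For every cutoff $\theta$,
\begin{align*}
\int a(\bj_1-\bj_2)\cdot\nabla(\theta^3z)&\ge c\int_{\{z>0\}}\theta^3|\bj_1-\bj_2|^3\\
&\quad-C\int\Big[(\theta|\nabla\theta|z)^{3/2}+\theta^3|\bF_1-\bF_2|^{3/2}\Big],
\end{align*}
where $c$ and $C$ depend only on $a$.
\end{lemma}

\begin{proof}
Let $J=|\bj_1-\bj_2|$. The integrand on the left vanishes a.e. on $\{z=0\}$. On $\{z>0\}$, by \eqref{mono}, it is at least
\[
a\Big[\tfrac12\theta^3J^3-\theta^3J|\bF_1-\bF_2|-3(\theta J)(\theta|\nabla\theta|z)\Big].
\]
Young's inequality with the exponents $3$ and $3/2$ gives the result.
\end{proof}

\subsection{Global existence and uniqueness}
For the system \eqref{tide} we assume
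\begin{equation}\label{data}
(\bu_0,\xi_0)\in\LL^2\times L^2,\qquad\bw^0\in L^\infty(0,\infty;\LL^4),\qquad\bff\in L^\infty(0,\infty;\HH^{-1}).
\end{equation}

\begin{theorem}[{\cite{MK,MMS}; see \cite[Theorem 2.5]{Mo}}]\label{exist}
Let $(\bu_0,\xi_0)\in\LL^2\times L^2$, $\bw^0\in L^4(0,T;\LL^4)$ and $\bff+\U\in L^2(0,T;\HH^{-1})$. Then \eqref{tide} has a unique weak solution with
\begin{gather*}
\bu\in C([0,T];\LL^2)\cap L^2(0,T;\HH_0^1),\qquad\xi\in C([0,T];L^2),\\
\partial_t\bu\in L^2(0,T;\HH^{-1}),\qquad\partial_t\xi\in L^2(0,T;L^2).
\end{gather*}
\end{theorem}

\subsection{The rescaled system}
For $0<\eps\le1$ consider, in $\Omega\times(0,S)$,
\begin{equation}\label{resc}
\left\{
\begin{aligned}
\eps^2\partial_s\bv+\eps\A\bv+\gamma\,\bb(\bv+\eps\bw_\eps)+\nabla\eta&=\bF+\eps^2\bff_\eps+\U,\\
\partial_s\eta+\dv(h\bv)&=0,
\end{aligned}
\right.
\end{equation}
with $\bv=\mathbf 0$ on $\partial\Omega$ and $(\bv(0),\eta(0))=(\bv_{0,\eps},\eta_{0,\eps})\in\LL^2\times L^2$. We assume that, for some $N$ independent of $\eps$,
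\begin{gather}
\bF\in L^2(0,S;\LL^2),\qquad\|\bw_\eps\|_{L^\infty(0,S;\LL^4)}+\|\bff_\eps\|_{L^\infty(0,S;\HH^{-1})}\le N,\label{H1}\\
\eps\bv_{0,\eps}\to\mathbf 0\ \text{ in }\LL^2,\qquad\eta_{0,\eps}\to\eta_0\ \text{ in }L^2\qquad\text{as }\eps\to0.\label{H2}
\end{gather}
For $\eps=1$ and $\bF=\mathbf 0$, the system \eqref{resc} is \eqref{tide}. Small values of $\eps$ describe two regimes.

\emph{Large friction.} The pair $(\bu,\xi)(t)=(\eps\bv,\eta)(\eps t)$ solves \eqref{tide} with friction factor $r/\eps^2$, with $\bw^0(t)=\eps^2\bw_\eps(\eps t)$ and with the force $(\bF+\eps^2\bff_\eps+\U)(\eps t)$. In particular Theorem \ref{exist} applies to \eqref{resc}.

\emph{Long time.} If $(\bu,\xi)$ solves \eqref{tide} on $[0,T]$ with $T\ge1$, then
\begin{equation}\label{long}
\bv(s)=T^{-1}\bu(Ts),\qquad\eta(s)=T^{-2}\xi(Ts)
\end{equation}
solves \eqref{resc} with $\eps=1/T$, $S=1$, $\bF=\mathbf 0$, $\bw_\eps(s)=\bw^0(Ts)$, $\bff_\eps(s)=\bff(Ts)$ and the control $T^{-2}\U(Ts)$. Under \eqref{data}, the conditions \eqref{H1} and \eqref{H2} hold with $\eta_0=0$.

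\begin{definition}\label{off}
A pair $(\bv,\eta)$ \emph{solves \eqref{resc} off $\Sigma$} if
\[
\theta\bv\in C([0,S];\LL^2)\cap L^2(0,S;\HH_0^1),\qquad\theta\eta\in C([0,S];L^2)
\]
for every cutoff $\theta$, and \eqref{resc} holds with $\U=\mathbf 0$ in the sense of distributions in $(\Omega\setminus\Sigma)\times(0,S)$.
\end{definition}

Any weak solution whose control is supported in $\Sigma$ is a solution off $\Sigma$. By Ladyzhenskaya's inequality, a solution off $\Sigma$ has $\theta\bv\in L^4(0,S;\LL^4)$. Hence $\partial_s(\theta\bv)\in L^2(0,S;\HH^{-1})$ and $\partial_s(\theta\eta)\in L^2(0,S;L^2)$, which justifies the energy identities below. Given a cutoff $\theta$, we set
\[
\cK=\frac{\eps^2}2\int h\theta^6|\bv|^2,\quad\cW=\int\theta^6|\nabla\bv|^2,\quad\cX=\int\theta^6|\bv|^3,\quad\cY=\int\theta^6\eta^2 .
\]
H\"older's inequality gives
\begin{equation}\label{holder}
\|\theta^2\bv\|_{\LL^2}\le C\cX^{1/3}.
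\end{equation}

\begin{lemma}\label{energy}
Assume \eqref{H1} and let $(\bv,\eta)$ solve \eqref{resc} off $\Sigma$. Then, for a.e. $s$,
\begin{align}
\cK'+c\eps\cW+r\cX&\le\int\eta\dv(h\theta^6\bv)+\int h\theta^6\bF\cdot\bv+C\eps(1+\cX^{2/3}),\label{E1}\\
(\cK+\tfrac12\cY)'+c\eps\cW+r\cX&\le\int h\bv\cdot(\eta\nabla\theta^6+\theta^6\bF)+C\eps(1+\cX^{2/3}).\label{E2}
\end{align}
Moreover, with $I(s)=\int_0^s(1+\|\bF\|_{\LL^2}^{3/2})$,
\begin{equation}\label{E3}
\cK(s)+\cY(s)+\int_0^s(\eps\cW+\cX)\le C\big(1+\cK(0)+\cY(0)+I(s)^4\big).
\end{equation}
The constants depend only on $\Omega,h,r,\alpha,N$ and $\theta$.
\end{lemma}

\begin{proof}
We test the first equation with $h\theta^6\bv$. The Coriolis term vanishes. Since $|\nabla(h\theta^6)|\le C\theta^5$, the inequality \eqref{holder} gives
\[
\langle\A\bv,h\theta^6\bv\rangle\ge\alpha(\min h)\cW-C\cW^{1/2}\cX^{1/3},\qquad
|\langle\bff_\eps,h\theta^6\bv\rangle|\le C(\cW^{1/2}+\cX^{1/3}).
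\]
Since $h\gamma=r$, the first inequality in \eqref{mono} shows that the friction term is at least
\[
r\cX-r\int\theta^6\big(2\eps|\bw_\eps||\bv|^2+\eps^2|\bw_\eps|^2|\bv|\big)\ge r\cX-C\eps(\cX^{2/3}+\cX^{1/3}).
\]
Young's inequality now gives \eqref{E1}. Adding $\frac12\cY'=-\int\theta^6\eta\dv(h\bv)$ gives \eqref{E2}.

By \eqref{holder}, the integral on the right of \eqref{E2} is at most
\[
C(\cY^{1/2}+\|\bF\|_{\LL^2})\cX^{1/3}\le\tfrac r4\cX+C\big(\cY^{3/4}+\|\bF\|_{\LL^2}^{3/2}\big).
\]
Thus $E=1+\cK+\frac12\cY$ satisfies $E'+c\eps\cW+\frac r2\cX\le CI'E^{3/4}$. It follows that $E(s)^{1/4}\le E(0)^{1/4}+CI(s)$. Inserting this bound and integrating once more, we obtain \eqref{E3}.
\end{proof}

\subsection{The limit equation}

\begin{definition}\label{limdef}
Let $\bF\in L^2(0,S;\LL^2)$ and let $g$ be bounded. A function $\eta$ \emph{solves $\partial_s\eta-\cL_{\bF}\eta=g$ off $\Sigma$} if $\theta\eta\in L^{3/2}(0,S;V)\cap C([0,S];L^2)$ for every cutoff $\theta$, and
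\[
\frac{\dd}{\dd s}\int\eta\varphi+\int a\,\bq(\nabla\eta-\bF)\cdot\nabla\varphi=\int g\varphi
\]
for every $\varphi\in V$ vanishing near $\Sigma$. Solutions of $2\Theta-\cL\Theta=g$ off $\Sigma$ are functions locally in $V$ which satisfy the weak form of this equation with the same test functions.
\end{definition}

The test functions need not vanish on $\partial\Omega\setminus\Sigma$, so the definition includes the condition of no flux through the coast. It implies $\partial_s(\theta\eta)\in L^3(0,S;V')$, and therefore \eqref{chain} is available.

\begin{lemma}\label{compare}
Let $\eta_i$ solve $\partial_s\eta_i-\cL_{\bF_i}\eta_i=g_i$ off $\Sigma$, for $i=1,2$, with $g_1\le g_2$. Define $\bj_i$ and $z$ as in Lemma \ref{weight}. For every cutoff $\theta$ and every $s\in[0,S]$,
\begin{equation}\label{C1}
\begin{aligned}
&\int\theta^3z(s)^2+c\int_0^s\!\!\int_{\{z>0\}}\theta^3|\bj_1-\bj_2|^3\\
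&\qquad\le\int\theta^3z(0)^2+C\int_0^s\!\!\int\Big[(\theta|\nabla\theta|z)^{3/2}+\theta^3|\bF_1-\bF_2|^{3/2}\Big].
\end{aligned}
\end{equation}
Suppose further that $\Sigma=\emptyset$, or that
\begin{equation}\label{gap}
\eta_1-\eta_2\le Z-\kappa\dist(\cdot,\Sigma)^{-3}
\end{equation}
for some $\kappa>0$ and $Z\in L^2((\Omega\setminus\Sigma)\times(0,S))$. Then
\begin{equation}\label{C2}
\int z(s)^2\le\int z(0)^2+C\int_0^s\!\!\int|\bF_1-\bF_2|^{3/2}.
\end{equation}
The constants depend only on $a$.
\end{lemma}

\begin{proof}
We test the difference of the equations with $\theta^3z$. Then \eqref{chain} and Lemma \ref{weight} give \eqref{C1}. If $\Sigma=\emptyset$, the choice $\theta=1$ gives \eqref{C2}.

Assume \eqref{gap}, and take $\theta=\min\{1,(\delta^{-1}\dist(\cdot,\Sigma)-1)_+\}$. Its gradient is bounded by $1/\delta$ and vanishes outside the layer $\{\delta\le\dist(\cdot,\Sigma)\le2\delta\}$. At points of this layer where $z>0$, we have $z\le Z$ and $Z\ge\kappa(2\delta)^{-3}$. At such points
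\[
(\theta|\nabla\theta|z)^{3/2}\le\delta^{-3/2}Z^{3/2}\le(8/\kappa)^{1/2}Z^2.
\]
The integral of $Z^2$ over the layer tends to zero with $\delta$, and \eqref{C2} follows.
\end{proof}

The next theorem assumes nothing about the solutions near $\Sigma$. This will make the limit uniform with respect to the control.

\begin{theorem}\label{limit}
Assume \eqref{H1} and \eqref{H2}. Let $\eps_n\to0$, and let $(\bv_n,\eta_n)$ solve \eqref{resc} off $\Sigma$ with $\eps=\eps_n$ and initial value $(\bv_{0,\eps_n},\eta_{0,\eps_n})$. Then a subsequence of $\eta_n$ converges in $C([0,S];L^2(K))$, for every compact $K\subset\overline\Omega\setminus\Sigma$, to a solution off $\Sigma$ of
\begin{equation}\label{lim}
\partial_s\eta-\cL_{\bF}\eta=0,\qquad\eta(0)=\eta_0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Weak limits.} By \eqref{E3}, the sequences $\eta_n$, $\bv_n$ and $\sqrt{\eps_n}\nabla\bv_n$ are locally bounded in $L^\infty(0,S;L^2)$, $L^3(0,S;L^3)$ and $L^2(0,S;L^2)$ respectively. Along a subsequence, $\bv_n\rightharpoonup\bv$ locally in $L^3$ and $\bb(\bv_n)\rightharpoonup\overline\bb$ locally in $L^{3/2}$. By \eqref{mono}, $\bb(\bv_n+\eps_n\bw_{\eps_n})$ has the same weak limit.

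Since $\bv_n$ vanishes on the coast, we have $\frac{\dd}{\dd s}\int\eta_n\varphi=\int h\bv_n\cdot\nabla\varphi$ for Lipschitz functions $\varphi$ vanishing near $\Sigma$. The right side is bounded in $L^3(0,S)$. By the Arzel\`a--Ascoli theorem, a further subsequence satisfies
\begin{equation}\label{weak}
\eta_n(s_n)\rightharpoonup\eta(s)\ \text{ locally in }L^2\quad\text{whenever }s_n\to s.
\end{equation}
Passing to the limit in \eqref{resc}, we find that $\eta(0)=\eta_0$ and
\begin{equation}\label{relax}
\gamma\overline\bb+\nabla\eta=\bF,\qquad\frac{\dd}{\dd s}\int\eta\varphi=\int h\bv\cdot\nabla\varphi .
\end{equation}
By density the second identity holds for all $\varphi\in V$ vanishing near $\Sigma$. Thus $\theta\eta\in L^{3/2}(0,S;V)$ and $\partial_s(\theta\eta)\in L^3(0,S;V')$. Hence $\theta\eta\in C([0,S];L^2)$, and \eqref{chain} gives
\begin{equation}\label{ident}
\frac12\int\theta^6\eta(s)^2+r\int_0^s\!\!\int\theta^6\,\overline\bb\cdot\bv=\frac12\int\theta^6\eta_0^2+\int_0^s\!\!\int h\bv\cdot(\eta\nabla\theta^6+\theta^6\bF).
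\end{equation}

\emph{Step 2. Compactness of the level.} We use the div--curl lemma of Murat and Tartar \cite{Mu}. It says that if $P_n\rightharpoonup P$ and $Q_n\rightharpoonup Q$ in $L^2_{\rm loc}$, and $\dv P_n$ and $\operatorname{curl}Q_n$ are relatively compact in $H^{-1}_{\rm loc}$, then $P_n\cdot Q_n\to P\cdot Q$ as distributions. We apply it in the open set $\mathcal O=(0,S)\times(\Omega\setminus\Sigma)\subset\R^3$ to
\[
P_n=(\eta_n,h\bv_n),\qquad Q_n=(\eta_n,0,0).
\]
The field $P_n$ is divergence free in $(s,x)$. Up to sign, the nonzero components of $\operatorname{curl}Q_n$ are those of
\[
\nabla\eta_n=\big[\bF-\gamma\,\bb(\bv_n+\eps_n\bw_{\eps_n})\big]+\big[\eps_n^2\bff_{\eps_n}-\eps_n^2\partial_s\bv_n-\eps_n\A\bv_n\big].
\]
The first bracket is bounded in $L^{3/2}_{\rm loc}(\mathcal O)$, which embeds compactly in $H^{-1}_{\rm loc}(\mathcal O)$ in three dimensions. The second tends to zero in $H^{-1}_{\rm loc}(\mathcal O)$ by Step 1. Hence $\eta_n^2\to\eta^2$ as distributions, and so $\eta_n\to\eta$ in $L^2_{\rm loc}(\mathcal O)$. The $L^2$ bound holds up to the coast, and therefore
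\begin{equation}\label{strong}
\eta_n\to\eta\ \text{ in }L^{3/2}(K\times(0,S))\quad\text{for every compact }K\subset\overline\Omega\setminus\Sigma.
\end{equation}

\emph{Step 3. Identification of the friction.} Let $s_n\to s$ and integrate \eqref{E2} over $(0,s_n)$. We have $\cK\ge0$, and $\cK(0)\to0$ by \eqref{H2}. Using \eqref{strong} and then \eqref{ident}, we get
\[
\limsup_{n\to\infty}\Big[\frac12\int\theta^6\eta_n(s_n)^2+r\int_0^{s_n}\!\!\int\theta^6|\bv_n|^3\Big]\le\frac12\int\theta^6\eta(s)^2+r\int_0^s\!\!\int\theta^6\,\overline\bb\cdot\bv .
\]
In view of the weak convergences, this can be rewritten as
\[
\limsup_{n\to\infty}\Big[\frac12\int\theta^6|\eta_n(s_n)-\eta(s)|^2+r\int_0^{s_n}\!\!\int\theta^6(\bb(\bv_n)-\bb(\bv))\cdot(\bv_n-\bv)\Big]\le0.
\]
Both terms are nonnegative by \eqref{mono}. As $s_n\to s$ was arbitrary and $\theta\eta$ is continuous in time, $\eta_n\to\eta$ in $C([0,S];L^2(K))$. The choice $s_n=S$ shows that $\bv_n\to\bv$ locally in $L^3$, so $\overline\bb=\bb(\bv)$. Now \eqref{relax} gives $h\bv=-a\,\bq(\nabla\eta-\bF)$, and $\eta$ solves \eqref{lim}.
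\end{proof}

\section{Optimal Control Problem}\label{sec3}

From now on $\Sigma=\overline\omega$ unless another set is named, and $K$ denotes a compact subset of $\overline\Omega\setminus\overline\omega$.

\begin{definition}
The class $\Uad$ of \emph{admissible controls} consists of all $\U\in L^2_{\rm loc}([0,\infty);\HH^{-1})$ such that $\U(t)$ vanishes in $D$, as a distribution, for a.e. $t$. A \emph{weight} is a function $\psi\in L^2(\Omega)$ with $\psi\ge0$ and $\int\psi=1$, whose support does not meet $\overline\omega$.
\end{definition}

Let $(\bu_\U,\xi_\U)$ be the solution of \eqref{tide} with control $\U$. The mass of water is conserved, so the reachable set
\[
\mathscr R=\big\{(\bu_\U(T),\xi_\U(T)):T\ge0,\ \U\in\Uad\big\}
\]
lies in the affine space $\mathscr H=\{(\bu,\xi)\in\LL^2\times L^2:\int_\Omega\xi=\int_\Omega\xi_0\}$. For a weight $\psi$, the time optimal control problem is to find
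\begin{equation}\label{Tstar}
T_*(L)=\inf\Big\{T>0:\ \int\psi\,\xi_\U(T)\ge L\ \text{ for some }\U\in\Uad\Big\}.
\end{equation}

\subsection{Reachable states}

\begin{theorem}\label{reach}
Assume \eqref{data}.
\begin{enumerate}
\item[(i)] For every $K$ there is a constant $C$ such that
\[
\|\bu_\U(t)\|_{L^2(K)}+\|\xi_\U(t)\|_{L^2(K)}\le C(1+t^2)\qquad\text{for all }t\ge0,\ \U\in\Uad.
\]
For each $T$, the set $\{(\bu_\U,\xi_\U):\U\in\Uad\}$ is relatively compact in $C([0,T];L^2(K)^3)$.
\item[(ii)] Let $B'\Subset B\Subset D$ be discs and let $\tau>0$. There is a constant $C$, independent of $T$, $\U$ and $(\bu_0,\xi_0)$, such that
\begin{equation}\label{snap}
\|\bu_\U(T)\|_{H^{1/2}(B')}\le C\big(1+\|\xi_\U(T)\|_{L^2(B)}^2\big)\qquad\text{for all }T\ge\tau,\ \U\in\Uad.
\end{equation}
\item[(iii)] The closure of $\mathscr R$ has empty interior in $\mathscr H$.
\end{enumerate}
\end{theorem}

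\begin{proof}
We use Lemma \ref{energy} with $\eps=1$ and $\bF=\mathbf 0$.

(i) Take a cutoff with $\theta=1$ on $K$. The bound is \eqref{E3}. Let $(\bu_n,\xi_n)$ be any sequence of controlled solutions. We apply \eqref{E3} with a second cutoff, equal to one on the support of $\theta$. Together with the equation and Ladyzhenskaya's inequality, it shows that $\theta^2\bu_n$ is bounded in $L^2(0,T;\HH_0^1)$ and $\partial_t(\theta^2\bu_n)$ is bounded in $L^2(0,T;\HH^{-1})$. By the Aubin--Lions lemma \cite{Li}, a subsequence of $\theta^2\bu_n$ converges in $L^2(0,T;\LL^2)$.

Put $\bz=\bu_n-\bu_l$ and $\zeta=\xi_n-\xi_l$. We repeat the derivation of \eqref{E2} for these differences. The friction term has a good sign by \eqref{mono}, and we obtain
\[
\frac{\dd}{\dd t}\int\theta^6(h|\bz|^2+\zeta^2)\le C\|\theta^2\bz\|_{\LL^2}^2+C\|\theta^3\zeta\|_{L^2}\|\theta^2\bz\|_{\LL^2}.
\]
The differences vanish at $t=0$, and $\|\theta^3\zeta\|_{L^2}$ is bounded. Hence the subsequence is Cauchy in $C([0,T];L^2(K)^3)$.

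(ii) Fix $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B'$. Let $\theta\le1$ be a cutoff supported in $B$ and equal to one near the support of $\chi$. It suffices to treat small $\tau\le1$. The first integral in \eqref{E1} is at most $C\cY^{1/2}(\cW^{1/2}+\cX^{1/3})$, so that
\[
\cK'+c(\cW+\cX)\le C(1+\cY).
\]
We multiply this by $p^3$, where $p(t)=t-T+\tau$ on $[T-\tau,T]$. By \eqref{holder},
\[
3p^2\cK\le C(p^3\cX)^{2/3}\le\tfrac c2p^3\cX+C.
\]
Put $J_1=\int_{T-\tau}^Tp^3(\cW+\cX)$ and $J_2=\int_{T-\tau}^Tp^3\cY$. Since $p(T-\tau)=0$, integration gives
\begin{equation}\label{B1}
\sup_{[T-\tau,T]}p^3\cK+J_1\le C(1+J_2).
\end{equation}

Next we estimate $J_2$ from the final time. The function $y=\theta^3\xi$ satisfies $\|y\|^2=\cY$ and
\[
\|y'\|^2=\|\theta^3\dv(h\bu)\|^2\le C(1+\cW+\cX),
\]
the norms being those of $L^2$. Integration by parts and Young's inequality give
\[
J_2=\frac{\tau^4}4\cY(T)-\frac12\int_{T-\tau}^Tp^4(y,y')_{L^2}\le\frac{\tau^4}4\cY(T)+\frac12J_2+\frac18\int_{T-\tau}^Tp^5\|y'\|^2 .
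\]
Consequently
\begin{equation}\label{B2}
J_2\le\cY(T)+C\tau^2(1+J_1).
\end{equation}
The constants in \eqref{B1} and \eqref{B2} do not depend on $\tau\le1$. For small $\tau$, the two inequalities bound the left side of \eqref{B1} by $C(1+\cY(T))$. We fix such a $\tau$. Using also $\|y(t)\|\le\|y(T)\|+\int_t^T\|y'\|$, we get
\begin{equation}\label{B3}
\cK(t)+\cY(t)\le C(1+\cY(T))\qquad\text{for }T-\tau/2\le t\le T.
\end{equation}

Finally, on $\R^2$ we have
\begin{align*}
(\partial_t-\alpha\Delta)(\chi\bu)&=\alpha\bu\Delta\chi-2\alpha\sum_{i=1}^2\partial_i(\bu\,\partial_i\chi)\\
&\quad+\chi\big(\bff-\beta\,\mathbf k\times\bu-\gamma\,\bb(\bu+\bw^0)-\nabla\xi\big).
\end{align*}
By \eqref{B3} and the embedding $L^1(\R^2)\subset H^{-5/4}(\R^2)$, the right side is bounded in $H^{-5/4}$ by $C(1+\cY(T))$ on $[T-\tau/2,T]$. For $0<t\le1$, the operator $e^{\alpha t\Delta}:H^{-5/4}\to H^{1/2}$ has norm at most $Ct^{-7/8}$, which is integrable in $t$. Duhamel's formula from the time $T-\tau/2$ gives \eqref{snap}.

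(iii) Suppose that $\mathscr R$ is dense in an open ball $\mathscr B$ of $\mathscr H$. Consider the restrictions $\bu|_{B'}$ of the states $(\bu,\xi)\in\mathscr R\cap\mathscr B$. Those reached at times $T\le1$ form a relatively compact subset of $L^2(B')^2$ by (i). Those reached at times $T\ge1$ do so by (ii), since $\xi$ is bounded on $\mathscr B$. By density, the restrictions of all states in $\mathscr B$ lie in a compact set. But they fill a ball of $L^2(B')^2$, which is a contradiction.
\end{proof}

\begin{remark}
The cost functional of \cite{Mo} contains the distance of the final state from a target. By (iii), if the control is localized, there is an open dense set of targets in $\mathscr H$ for each of which this distance has a positive lower bound. The bound is valid for every horizon and every penalty on the control.
\end{remark}

\subsection{The stationary profile}
Fix functions $g_k\in C_c^\infty(\omega)$ such that $0\le g_k\le g_{k+1}$ and $g_k\to\infty$ uniformly on compact subsets of $\omega$. Let $\Theta_k\in V$ be the minimizer of the coercive and strictly convex functional $\int_\Omega(\frac23a|\nabla\Theta|^{3/2}+\Theta^2-g_k\Theta)$. It solves
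\begin{equation}\label{theta}
2\Theta_k-\cL\Theta_k=g_k\quad\text{in }\Omega,
\end{equation}
with no flux through $\partial\Omega$.

We shall often use the following comparison argument. Let $\Theta$ be a weak subsolution and $\Theta'$ a weak supersolution of the same equation of the form \eqref{theta}. If $z=(\Theta-\Theta')_+$ is an admissible test function for both, then the monotonicity of $\bq$ gives $2\int z^2\le0$. In particular $0\le\Theta_k\le\Theta_{k+1}$ and $\Theta_k\le\frac12\max g_k$. We define
\[
\Phi=\lim_{k\to\infty}\Theta_k\quad\text{in }D.
\]

\begin{theorem}\label{profile}
The function $\Phi$ is the unique solution of $\cL\Phi=2\Phi$ off $\overline\omega$ which tends to $+\infty$ as $d\to0$. There are constants $c_*,C_*>0$, depending only on $\Omega$ and $a$, such that
\begin{equation}\label{two}
c_*d^{-3}\le\Phi\le C_*d^{-3}\quad\text{a.e. in }D.
\end{equation}
If $\eta_0\in L^2(\Omega)$ and $\bF\in L^2(0,S;\LL^2)$, then every solution $\eta$ of \eqref{lim} off $\overline\omega$ satisfies
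\begin{equation}\label{star}
\int_D(\eta(s)-s^2\Phi)_+^2\le\int_D\eta_0^2+C\int_0^s\!\!\int_D|\bF|^{3/2},\qquad0\le s\le S.
\end{equation}
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{bounds}
The estimate \eqref{two} holds.
\end{lemma}

\begin{proof}
\emph{Step 1. A distance adapted to the coast.} By the exterior ball condition there is $\kappa>0$ such that $(x-y)\cdot\bn(x)\ge-\kappa|x-y|^2$ for $x\in\partial\Omega$ and $y\in\overline\Omega$. Choose $m\in C^\infty(\overline\Omega)$ with $\frac12\le m\le1$ and $m=e^{-\kappa\dist(\cdot,\partial\Omega)}$ near $\partial\Omega$. For $y\in\overline\Omega$ put
\[
\varrho(x)=\varrho_y(x)=m(x)|x-y|.
\]
Since $\partial_\bn m=\kappa m$, we have $\partial_\bn\varrho\ge0$ on $\partial\Omega\setminus\{y\}$. With $e=(x-y)/|x-y|$ we have, uniformly in $y$,
\[
\nabla\varrho=me+O(\varrho),\qquad\nabla^2\varrho=\frac m{|x-y|}(\mathrm{Id}-e\otimes e)+O(1).
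\]
Also $\dv\bq(\nabla\varrho)=|\nabla\varrho|^{-1/2}(\Delta\varrho-\frac12\nabla^2\varrho\,\nu\cdot\nu)$, where $\nu=\nabla\varrho/|\nabla\varrho|=e+O(\varrho)$. Hence $\cL\varrho=a|\nabla\varrho|^{3/2}\varrho^{-1}(1+O(\varrho))$ for small $\varrho$.

It follows that there is $R_0>0$, independent of $y$, with the following property on $\{0<\varrho\le2R_0\}$. There $c\le|\nabla\varrho|\le C$, and for a smooth function $\phi$ with nonvanishing derivative and $Q=|\phi'|^{-1/2}\phi'$,
\begin{equation}\label{radial}
\cL\phi(\varrho)=a|\nabla\varrho|^{3/2}\Big(Q'(\varrho)+\mu\frac{Q(\varrho)}\varrho\Big),\qquad0\le\mu(x)\le\frac32 .
\end{equation}
On $\partial\Omega$ the flux $a\,\bq(\nabla\phi(\varrho))\cdot\bn$ is nonnegative if $\phi$ increases and nonpositive if $\phi$ decreases. These are the signs required of a weak supersolution and a weak subsolution respectively.

\emph{Step 2. Upper bound.} Let $d(y)>0$ and $R=\min\{R_0,d(y)/4\}$. Then $R\ge c\,d(y)$, and $g_k=0$ on $\{\varrho\le R\}$. Take
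\[
\phi(\varrho)=MR^6(R^3-\varrho^3)^{-3},\qquad Q(\varrho)=3\sqrt M\,R^3\varrho\,(R^3-\varrho^3)^{-2}.
\]
Both $Q'$ and $Q/\varrho$ are positive, and $Q'+Q/\varrho\le21M^{-1/2}\phi$. By \eqref{radial}, $\cL\phi(\varrho)\le2\phi(\varrho)$ if $M=M(\Omega,a)$ is large. The field $aQ(\varrho)\bq(\nabla\varrho)$ is Lipschitz near $y$, so $\phi(\varrho)$ is a weak supersolution in $\{\varrho<R\}$. Since $\Theta_k$ is bounded, $(\Theta_k-\phi(\varrho))_+$ vanishes near $\{\varrho=R\}$. Comparison gives $\Theta_k\le\phi(\varrho)$. Thus $\Theta_k\le CR^{-3}\le Cd^{-3}$ on $\{\varrho<R/2\}$. These sets cover $D$, and the upper bound follows.

\emph{Step 3. Spreading of a lower bound.} For $\phi=\lambda(\varrho^{-3}-R_0^{-3})$ we have $Q=-\sqrt{3\lambda}\,\varrho^{-2}$. By \eqref{radial},
\[
\cL\phi(\varrho)\ge\tfrac12a|\nabla\varrho|^{3/2}\sqrt{3\lambda}\,\varrho^{-3}\ge2\phi(\varrho)\qquad\text{if }0<\lambda\le\lambda_0,
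\]
where $\lambda_0=\lambda_0(\Omega,a)$. Suppose that $\Theta_k\ge M>0$ on $\{\varrho_y<\delta\}$, with $y\in\overline\Omega$ and $0<\delta\le R_0/2$. We claim that
\begin{equation}\label{spread}
\Theta_k\ge\min\{\lambda_0,M\delta^3\}\big(\max\{\varrho_y,\delta\}^{-3}-R_0^{-3}\big)\quad\text{in }\Omega.
\end{equation}
Indeed, the inequality is clear where $\varrho_y<\delta$ or $\varrho_y>R_0$. In between, the right side is a subsolution of $2\Theta-\cL\Theta=0$ and $\Theta_k$ is a supersolution, so comparison applies.

\emph{Step 4. Lower bound.} Let $y\in\omega$, $\delta\le R_0/2$ and $B(y,3\delta)\Subset\omega$. Choose a nonincreasing function $\chi$, equal to one on $[0,2\delta]$ and to zero on $[3\delta,\infty)$, such that $\sqrt{-\chi'}$ is smooth. For $\Theta=\lambda_0\delta^{-3}\chi(|x-y|)$, the function $2\Theta-\cL\Theta$ is bounded and has compact support in $\omega$. It is therefore at most $g_k$ for large $k$, and then $\Theta_k\ge\Theta$. So \eqref{spread} holds for large $k$ with the coefficient $\lambda_0$. Letting $k\to\infty$ and $\delta\to0$, and then letting $y$ run through a countable dense subset of $\omega$, we get
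\begin{equation}\label{near}
\Phi\ge\lambda_0(d^{-3}-R_0^{-3})\quad\text{a.e. in }D.
\end{equation}

Put $\rho=R_0/6$. For $y$ as above and large $k$, we have also shown that $\Theta_k\ge7\lambda_0R_0^{-3}$ on $\Omega\cap B(y,\rho)$. If $y'\in\overline\Omega$ and $\Theta_k\ge M$ on $\Omega\cap B(y',\rho)$, then \eqref{spread} with $\delta=\rho/2$ gives
\[
\Theta_k\ge7R_0^{-3}\min\{\lambda_0,M\rho^3/8\}\quad\text{on }\Omega\cap B(y',3\rho).
\]
Any two points of $\overline\Omega$ are joined by a chain of points of $\overline\Omega$ with steps of length at most $2\rho$, and the number of steps is bounded in terms of $\Omega$ and $\rho$. Hence $\Phi\ge c(\Omega,a)>0$ in $D$. Together with \eqref{near}, this proves the lower bound.
\end{proof}

For small $\delta>0$ let $\omega_\delta=\{x\in\Omega:d(x)<\delta\}$, and let $\Phi_\delta$ be the function constructed as above from $\omega_\delta$. Each source used for a smaller open set is dominated by one used for a larger open set. By comparison, $\Phi_\delta\ge\Phi$, and $\Phi_\delta$ decreases as $\delta\downarrow0$.

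\begin{lemma}\label{cont}
The function $\Phi$ solves $\cL\Phi=2\Phi$ off $\overline\omega$, and $\Phi_\delta\downarrow\Phi$ a.e. in $D$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Let $l>k$, $z=\Theta_l-\Theta_k$, and let $\theta$ be a cutoff. We test the difference of the two equations with $\theta^3z$. Since $\nabla z=0$ a.e. on $\{z=0\}$, Lemma \ref{weight} gives
\[
\int\theta^3|\bq(\nabla\Theta_l)-\bq(\nabla\Theta_k)|^3\le C\int(\theta|\nabla\theta|z)^{3/2}.
\]
The right side tends to zero as $k,l\to\infty$, by \eqref{two} and dominated convergence. Hence $\bq(\nabla\Theta_k)$ converges locally in $L^3$ and $\nabla\Theta_k$ converges locally in $L^{3/2}$. So $\Phi$ is a solution, and likewise $\Phi_\delta$ is a solution off $\overline{\omega_\delta}$.

By \eqref{two} we have $\Phi_\delta\le C_*(d-\delta)^{-3}$ on $\{d>\delta\}$. The argument just given shows that $\Psi=\lim_{\delta\downarrow0}\Phi_\delta$ is a solution off $\overline\omega$, and $\Phi\le\Psi\le C_*d^{-3}$. Thus
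\[
\Lambda=\operatorname*{ess\,sup}_D\Psi/\Phi\le C_*/c_*.
\]
Suppose that $\Lambda>1$. For $1<\lambda<\Lambda$ put $z=(\Psi-\lambda\Phi)_+$. This function is not zero, and $z\le(\Lambda-\lambda)\Phi$. We have $\cL\Psi-\cL(\lambda\Phi)=2(\Psi-\sqrt\lambda\,\Phi)$, which is at least $2(\lambda-\sqrt\lambda)\Phi$ on $\{z>0\}$. Testing with $\theta^3z$ and using Lemma \ref{weight}, we find
\[
(\lambda-\sqrt\lambda)\int\theta^3\Phi z\le C\int(\theta|\nabla\theta|z)^{3/2}.
\]
We take $\theta=(d-\sigma)_+^2$ and let $\sigma\to0$. This gives
\[
(\lambda-\sqrt\lambda)\int d^6\Phi z\le C\int d^{9/2}z^{3/2}\le C\sqrt{\Lambda-\lambda}\int d^{9/2}\Phi^{1/2}z\le C\sqrt{\frac{\Lambda-\lambda}{c_*}}\int d^6\Phi z,
\]
where the last step uses $\Phi\ge c_*d^{-3}$. The integral $\int d^6\Phi z$ is positive, and it is finite by \eqref{two}. We divide by it and let $\lambda\uparrow\Lambda$. The result is $\Lambda-\sqrt\Lambda\le0$, a contradiction. Hence $\Psi=\Phi$.
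\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
It remains to prove \eqref{star} and uniqueness. For $\sigma>0$, the function $\eta_2=(s+\sigma)^2\Phi_\delta$ solves $\partial_s\eta_2-\cL\eta_2=0$ off $\overline{\omega_\delta}$. The solution $\eta$ is square integrable on $(\Omega\setminus\overline{\omega_\delta})\times(0,S)$. By \eqref{two}, the condition \eqref{gap} holds with $\Sigma=\overline{\omega_\delta}$, $\eta_1=\eta$, $Z=|\eta|$ and $\kappa=c_*\sigma^2$. Therefore \eqref{C2} gives
\[
\int_{\Omega\setminus\overline{\omega_\delta}}\big(\eta(s)-(s+\sigma)^2\Phi_\delta\big)_+^2\le\int_D\eta_0^2+C\int_0^s\!\!\int_D|\bF|^{3/2}.
\]
We let $\sigma\to0$ and $\delta\to0$. Lemma \ref{cont} and Fatou's lemma give \eqref{star}.

Let $\Psi$ be any solution of $\cL\Psi=2\Psi$ off $\overline\omega$. Then $s^2\Psi$ solves \eqref{lim} with zero data, and \eqref{star} gives $\Psi\le\Phi$. If $\Psi\to+\infty$ as $d\to0$, then $(\Theta_k-\Psi)_+$ vanishes near $\overline\omega$. Comparison gives $\Theta_k\le\Psi$ for every $k$, and hence $\Psi=\Phi$.
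\end{proof}

\subsection{The highest and the lowest water levels}
Let $\eta^{\eps,\U}$ be the level in the weak solution of \eqref{resc} with control $\U$. We introduce the admissible controls
\begin{equation}\label{Uk}
\U_k(x,s)=-\tfrac12s^2\,\nabla g_k(x).
\end{equation}
They are smooth pressure forces supported in $\omega$, and they depend neither on $\eps$ nor on the data. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{H1} and \eqref{H2}.
\begin{enumerate}
\item[(i)] Among the solutions of \eqref{lim} off $\overline\omega$ there is a largest one, $\eta^+$, and a smallest one, $\eta^-$. They satisfy $\eta^\pm\mp s^2\Phi\in L^\infty(0,S;L^2(D))$. If $\eta_0=0$ and $\bF=\mathbf 0$, then $\eta^\pm=\pm s^2\Phi$.
\item[(ii)] For every compact $K\subset\overline\Omega\setminus\overline\omega$,
\[
\lim_{\eps\to0}\ \sup_{\U\in\Uad}\ \sup_{0\le s\le S}\Big(\|(\eta^{\eps,\U}-\eta^+)_+(s)\|_{L^2(K)}+\|(\eta^--\eta^{\eps,\U})_+(s)\|_{L^2(K)}\Big)=0.
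\]
\item[(iii)] For every such $K$,
\[
\lim_{k\to\infty}\ \lim_{\eps\to0}\ \sup_{0\le s\le S}\|\eta^{\eps,\pm\U_k}(s)-\eta^\pm(s)\|_{L^2(K)}=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The problems \eqref{resc} and \eqref{lim} are unchanged when the unknowns, the data and the control all change sign. It is therefore enough to treat $\eta^+$.

\emph{Step 1. The response to $\U_k$.} We apply Theorem \ref{limit} with $\Sigma=\emptyset$ and with $\bF+\U_k$ in place of $\bF$. The limit is unique by \eqref{C2}. Hence, as $\eps\to0$,
\begin{equation}\label{resp}
\eta^{\eps,\U_k}\to\zeta_k-\tfrac12s^2g_k\quad\text{in }C([0,S];L^2(\Omega)),
\end{equation}
where $\zeta_k$ solves, in all of $\Omega$,
\[
\partial_s\zeta_k-\cL_{\bF}\zeta_k=sg_k,\qquad\zeta_k(0)=\eta_0.
\]
By \eqref{theta}, the function $s^2\Theta_k$ solves the same problem with $\bF=\mathbf 0$ and $\eta_0=0$. From \eqref{C2} we obtain $\zeta_k\le\zeta_{k+1}$ and
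\begin{equation}\label{close}
\int_\Omega|\zeta_k(s)-s^2\Theta_k|^2\le\int_\Omega\eta_0^2+C\int_0^S\!\!\int_\Omega|\bF|^{3/2}=:M^2.
\end{equation}

\emph{Step 2. Construction of $\eta^+$.} By \eqref{close} and \eqref{two}, the increasing sequence $\zeta_k$ is bounded in $L^2(K\times(0,S))$ for every $K$. It therefore converges in this space to a function $\eta^+$. Each $\zeta_k$ solves \eqref{lim} off $\overline\omega$. The inequality \eqref{C1}, applied to $\zeta_l\ge\zeta_k$, shows that $\zeta_k$ is Cauchy in $C([0,S];L^2(K))$ and that $\bq(\nabla\zeta_k-\bF)$ is Cauchy in $L^3(K\times(0,S))$. Thus $\eta^+$ solves \eqref{lim} off $\overline\omega$. Since $g_k=0$ on $K$, the assertion (iii) for this function follows from \eqref{resp}. Fatou's lemma and \eqref{close} give
\begin{equation}\label{close2}
\|\eta^+(s)-s^2\Phi\|_{L^2(D)}\le M,\qquad0\le s\le S,
\end{equation}
and $M=0$ for zero data.

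\emph{Step 3. Maximality.} Let $\eta$ be any solution of \eqref{lim} off $\overline\omega$, and let $0<\sigma<S$. We compare $\eta$ on $[0,S-\sigma]$ with $\eta^+(\cdot+\sigma)$, which is a solution for the force $\bF(\cdot+\sigma)$. By \eqref{two},
\[
\eta(s)-\eta^+(s+\sigma)\le Z(s)-c_*\sigma^2d^{-3},
\]
where
\[
Z(s)=(\eta(s)-s^2\Phi)_++\big|(s+\sigma)^2\Phi-\eta^+(s+\sigma)\big|.
\]
The estimates \eqref{star} and \eqref{close2} show that $Z\in L^2(D\times(0,S-\sigma))$. So \eqref{C2} applies. Using also $\eta^+\ge\zeta_1$, we get
\[
\int_D\big(\eta(s)-\eta^+(s+\sigma)\big)_+^2\le\int_D(\eta_0-\zeta_1(\sigma))_+^2+C\int_0^{S-\sigma}\!\!\int_D|\bF-\bF(\cdot+\sigma)|^{3/2}.
\]
The right side tends to zero with $\sigma$, since $\zeta_1\in C([0,S];L^2(\Omega))$ and translations are continuous in $L^{3/2}$. Both $\eta$ and $\eta^+$ belong to $C([0,S];L^2(K))$ for every $K$. Hence $\eta\le\eta^+$ on $[0,S]$, and (i) is proved.

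\emph{Step 4. The uniform bound.} If (ii) failed, there would be $\eps_n\to0$ and admissible controls whose levels $\eta_n$ satisfy $\sup_s\|(\eta_n-\eta^+)_+(s)\|_{L^2(K)}\ge c>0$. By Theorem \ref{limit} with $\Sigma=\overline\omega$, a subsequence converges in $C([0,S];L^2(K))$ to a solution $\eta$ of \eqref{lim} off $\overline\omega$. Step 3 gives $\eta\le\eta^+$, which is a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{main} gives a threshold for flood defence. Let $\bF$ be the force of a storm, $\psi$ a weight, and $L$ a level that must not be exceeded. If $\max_s\int\psi\eta^-(s)<L$, then one of the controls $-\U_k$ keeps $\int\psi\eta$ below $L$ on $[0,S]$ for all small $\eps$. The same control can be used for any finite number of such sites. If $\max_s\int\psi\eta^-(s)>L$, then for small $\eps$ no admissible control prevents the flood.
\end{remark}

\subsection{Time optimal control}
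We return to the system \eqref{tide} with fixed coefficients and to the problem \eqref{Tstar}.

\begin{theorem}\label{time}
Assume \eqref{data} and let $\psi$ be a weight. Then
\begin{equation}\label{law}
\lim_{T\to\infty}\frac1{T^2}\sup_{\U\in\Uad}\int\psi\,\xi_\U(T)=\int\psi\Phi,\qquad
\lim_{L\to\infty}\frac{T_*(L)}{\sqrt L}=\Big(\int\psi\Phi\Big)^{-1/2}.
\end{equation}
For the fixed control $\U_k(x,t)=-\frac12t^2\nabla g_k(x)$, we have $T^{-2}\xi_{\U_k}(T)\to\Theta_k$ in $L^2(D)$ as $T\to\infty$. Thus these controls attain both limits in \eqref{law} to any prescribed accuracy when $k$ is large.
\end{theorem}

\begin{proof}
We use the scaling \eqref{long}. It maps $\Uad$ onto itself and leaves each $\U_k$ unchanged. The limit data are $\eta_0=0$ and $\bF=\mathbf 0$, so $\eta^+=s^2\Phi$, and $\zeta_k=s^2\Theta_k$ by \eqref{close}. The assertion on $\xi_{\U_k}$ is \eqref{resp} at $s=1$. Put
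\[
H(T)=\sup_{\U\in\Uad}\int\psi\,\xi_\U(T),\qquad\Lambda=\int\psi\Phi .
\]
By \eqref{two}, $0<\Lambda<\infty$. Theorem \ref{main} (ii) gives $\limsup T^{-2}H(T)\le\Lambda$, and Theorem \ref{main} (iii) gives $\liminf T^{-2}H(T)\ge\Lambda$. This is the first limit.

Let $\delta>0$. For large $L$ we have $H((1+\delta)\sqrt{L/\Lambda})>L$, so that $T_*(L)\le(1+\delta)\sqrt{L/\Lambda}$. Conversely, every time $T$ allowed in \eqref{Tstar} satisfies $L\le H(T)\le C(1+T^2)$, by Theorem \ref{reach} (i). For large $L$ all these times are therefore large, and then $L\le H(T)\le(1+\delta)\Lambda T^2$. Since $\delta$ is arbitrary, the second limit follows.
\end{proof}

The limits in \eqref{law} do not depend on $\alpha$, $\beta$, $\bw^0$, $\bff$ or the initial state. By homogeneity and uniqueness, $\Phi$ is proportional to $1/r$. If $\psi$ is supported in $\{\ell\le d\le2\ell\}$, then \eqref{two} shows that $\lim T_*(L)/\sqrt L$ lies between two constant multiples of $\sqrt{r\ell^3}$. These constants depend only on $\Omega$ and $h$.

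\begin{example}
Let $h$ be constant. Let $\Omega$ be a smooth convex domain containing the channel $D=(-\ell,\ell)\times(0,b)$, whose sides $x_2=0$ and $x_2=b$ lie on $\partial\Omega$. Put $\omega=\Omega\setminus\overline D$. By uniqueness, $\Phi$ is the even solution of the corresponding ordinary differential equation in $x_1$ which blows up at $\pm\ell$. On $(0,\ell)$ this equation is $a(\sqrt{\Phi'})'=2\Phi$, and it gives $\frac a3(\Phi')^{3/2}=\Phi^2-\Phi(0)^2$. Hence
\[
\ell=\Big(\frac a3\Big)^{2/3}\Phi(0)^{-1/3}\int_1^\infty(y^2-1)^{-2/3}\,\dd y.
\]
The integral equals $\frac12\mathrm B(\frac13,\frac16)$, where $\mathrm B$ is the Beta function. In the middle of the channel we obtain
\[
\Phi(0)=\frac{\mathrm B(\frac13,\frac16)^3}{72}\,\frac{h^3}{r\ell^3}\approx8.27\,\frac{h^3}{r\ell^3}.
\]
\end{example}

\begin{remark}\label{gate}
Regard $D$ as the basin and $\omega$ as the sea beyond the mouth $\partial D\cap\Omega$. The proofs of Theorem \ref{reach} and of Theorem \ref{main} (ii) use only that the state solves the system off $\overline\omega$, and Definition \ref{off} imposes nothing at the mouth. Conversely, the solutions driven by $\pm\U_k$ restrict to solutions in $D$ driven through the mouth. Therefore Theorems \ref{reach}, \ref{main} and \ref{time} remain true when the control is an unconstrained velocity at the mouth. Here the admissible states are all solutions off $\overline\omega$ with the given initial value, and $\mathscr H$ is replaced by $L^2(D)^3$.
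\end{remark}

\begin{remark}
The model \eqref{tide} neglects the elevation in comparison with the depth. The limit $L\to\infty$ is thus a statement about the model, and Theorem \ref{main} is its counterpart for levels of fixed size. We obtain no rate of convergence in either limit. For a fixed final time, Theorem \ref{reach} (i) shows that the level alone is not approximately controllable. For free final time, Theorem \ref{reach} (iii) concerns the pair $(\bu,\xi)$, and we do not know whether the reachable levels alone are dense among those of the given mass.
\end{remark}

\end{document}
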